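# Reachability Analysis of Linear Systems over an Unbounded Time Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assuming Schanuel's Conjecture, Chen and Ge decide bounded-time reachability for linear systems with algebraic data and trigonometric-exponential input, starting from a point or an open semi-algebraic set. We allow arbitrary semi-algebraic sets and unbounded time. For every such system we decide, unconditionally, whether the unsafe set is reached with bounded gaps. Under Schanuel's Conjecture we decide unbounded-time reachability for several families. They include all homogeneous systems of dimension at most five, and point-to-polyhedron problems with constant input for almost all integer matrices of each dimension. They also include diagonalizable systems whose limit set of unsafe phases has codimension greater than $1+\nu/2$, where $\nu$ is the degree of the field of frequency ratios. This last case rests on an effective, unconditional lower bound for the distance between a linear flow on a torus and an algebraic set. The unrestricted unbounded-time problem is not settled.

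## 1. Introduction

A hybrid system may remain in one mode for an unknown length of time, so a proof of its safety often has to cover all future times. We study this problem for the linear system
$$\xi'=A\xi+u. \tag{1}$$
Each component of $u$ is a linear combination of functions $t^ke^{at}\cos bt$ and $t^ke^{at}\sin bt$. The initial set $X$ and the unsafe set $Y$ are semi-algebraic, that is, Boolean combinations of polynomial inequalities. All constants in the data are real algebraic numbers. Put
$$\mathcal R=\{t\ge0:\ \xi(t)\in Y\text{ for some solution with }\xi(0)\in X\}.$$
Given an interval $I\subseteq[0,\infty)$ with rational or infinite endpoints, the reachability problem asks whether $\mathcal R\cap I\ne\emptyset$.

Lafferriere, Pappas and Yovine [2] treated nilpotent matrices, and diagonalizable matrices with rational or imaginary rational eigenvalues. Gan et al. [3] extended this to families with real or purely imaginary spectrum. Chen and Ge [1] allow arbitrary algebraic eigenvalues. They require $I$ to be bounded and $X$ to be a point or an open set, and they assume Schanuel's Conjecture (SC).

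For bounded $I$, decidability under SC also follows from unpublished work of Macintyre and Wilkie, as explained in [4]. In December 2026 OpenAI announced a proof of SC with a Lean formalization [7]. We keep SC as an explicit hypothesis. Granting that proof, all our results are unconditional.

Less is known for unbounded $I$. Chonev, Ouaknine and Worrell [4] consider one trajectory and a hyperplane. They reduce the problem to bounded time when there is at most one independent frequency, or when there are two and the characteristic roots are simple. Bell et al. [5] treat nondefective dominant eigenvalues with independent frequencies. The Diophantine tool in both papers is Baker's theorem, which keeps a flow on a torus away from points and from cosets of codimension two. It does not apply when the trajectory grazes the unsafe set along a general curve or surface.

We absorb $u$ into the state in the usual way, by adjoining the functions that occur in it and their derivatives. **From now on the system is homogeneous, and spectral hypotheses refer to the enlarged matrix $A$ unless stated otherwise.** Let $\omega_1,\dots,\omega_r>0$ be a basis of the additive group generated by the imaginary parts of the eigenvalues. Let $\nu$ be the degree of the field generated by the ratios $\omega_j/\omega_1$. Section 3 computes a *limit set* $L$ in the $r$-dimensional torus. Its codimension is denoted by $c$, with $c=\infty$ if $L$ is empty.

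We prove, for every system and without SC, that $\mathcal R$ has bounded gaps exactly when $c\le1$. Under SC we decide reachability on every interval for the following families:

1. $c\in\{0,1,\infty\}$, with arbitrary Jordan blocks. This always holds if $r\le1$.
2. $A$ is diagonalizable and $c>1+\nu/2$.
3. $A$ is diagonalizable and $r=2$.
4. $A$ is non-resonant (Definition 5.1), $X$ is finite, and $Y$ is a Boolean combination of half-spaces.
5. $A$ is diagonalizable with purely imaginary spectrum.

The cases $r\le1$ and 3 extend [4] to semi-algebraic sets, and case 5 is close to [3]. The main new ingredient is Theorem 4.1, which gives case 2. To our knowledge it is the first effective time bound for grazing along algebraic sets that lie in no coset.

Our separation of growth from rotation follows Karimov's decomposition method [6]. The proof of Theorem 4.1 adapts Gelfond's method in the form developed by Chudnovsky, Philippon [11], Diaz [12] and Ably [13] for a fixed point. Our point moves with $t$, and the usual auxiliary function would grow too fast for the available precision. We overcome this by evaluating it at times $\alpha t$, where the algebraic integers $\alpha$ are very small as real numbers.

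Section 2 reduces the problem to signs of exponential polynomials. Section 3 studies the limit set, and Section 4 proves the lower bounds. Section 5 gives the decision procedure, and Section 6 concludes.

## 2. Exponential polynomials

We freely use effective quantifier elimination, semi-algebraic choice and decomposition into analytic cells [14].

### 2.1 Reduction to one curve

Let $a_1,\dots,a_s>0$ be a basis of the group generated by $1$ and the real parts of the eigenvalues. Put $\mathbb T=\{z\in\mathbb C:|z|=1\}$. We write $e^{at}$ and $e^{i\omega t}$ for the vectors $(e^{a_jt})_j$ and $(e^{i\omega_jt})_j$.

Each eigenvalue has the form $\lambda=k_\lambda\cdot a+i\,l_\lambda\cdot\omega$ with integer vectors $k_\lambda,l_\lambda$. Let $\Pi_\lambda$ be its spectral projection and let $A_0$ be the nilpotent part of $A$. For $(t,y,z)\in\mathbb R\times\mathbb R_{>0}^s\times\mathbb T^r$, define the real matrix
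$$E(t,y,z)=e^{tA_0}\sum_\lambda y^{k_\lambda}z^{l_\lambda}\Pi_\lambda .$$
Then $e^{At}=E(t,e^{at},e^{i\omega t})$. The set
$$\mathcal S=\{(t,y,z):E(t,y,z)X\cap Y\ne\emptyset\}$$
is semi-algebraic and computable. Writing $S_t=\{z:(t,e^{at},z)\in\mathcal S\}$, we have
$$t\in\mathcal R\iff e^{i\omega t}\in S_t. \tag{2}$$
If $A$ is diagonalizable, then $\mathcal S$ does not depend on its first coordinate.

### 2.2 Signs on bounded intervals and at infinity

**Schanuel's Conjecture.** If $x_1,\dots,x_m\in\mathbb C$ are linearly independent over $\mathbb Q$, then $\mathbb Q(x_1,\dots,x_m,e^{x_1},\dots,e^{x_m})$ has transcendence degree at least $m$.

The next lemma is known in substance. Its proof uses the factorization argument of [1, 4].

**Lemma 2.1.** *Under SC, reachability on a bounded interval is decidable for all semi-algebraic $X$ and $Y$.*

*Proof.* Take a rational $b>0$ with $I\subseteq[0,b]$, and an integer $m$ with $\omega_jb<\pi m$ for all $j$. Put $v_j=\tan(\omega_jt/2m)$ and $\gamma(t)=(t,e^{at},v)$. We have $e^{i\omega_jt}=((1+iv_j)/(1-iv_j))^m$. Hence on $[0,b]$ condition (2) depends only on the signs of finitely many functions $f_j=P_j\circ\gamma$. We can take the $P_j$ irreducible and pairwise coprime over the real algebraic numbers. No $f_j$ vanishes identically, since the coordinates of $\gamma$ are algebraically independent functions.

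For $t\ne0$, SC shows that the $1+s+r$ coordinates of $\gamma(t)$ have transcendence degree at least $s+r$. Two coprime polynomials therefore cannot both vanish there. In particular, distinct $f_j$ have no common positive zero.

Since $\gamma'$ is polynomial in $\gamma$, we have $f_j'=Q_j\circ\gamma$ for a polynomial $Q_j$. If $P_j\nmid Q_j$, the positive zeros of $f_j$ are simple. If $P_j\mid Q_j$, then $f_j$ satisfies a homogeneous first-order linear equation and has no zeros.

Signs at rational times are computable. At $0$ the values are algebraic. At a rational $q>0$, the Lindemann–Weierstrass theorem shows that $f_j(q)=0$ exactly when $P_j(q,\cdot)$ is the zero polynomial.

The first nonzero Taylor coefficients at $0$ give a rational $b_0>0$ such that no $f_j$ vanishes on $(0,b_0]$. Subdivide $[b_0,b]$, including any endpoints of $I$ in this range among the division points. Refine until interval arithmetic certifies on each piece that at most one $f_j$ can vanish, and that this function has nonzero derivative. This terminates by compactness. The signs at the division points now determine all sign vectors attained on $I$. ∎

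**Lemma 2.2.** *Let $Z\subseteq\mathbb R^{1+s+m}$ be semi-algebraic with algebraic coefficients. For each $p\in\mathbb R^m$, the truth value of $(t,e^{at},p)\in Z$ is eventually constant. The set of $p$ for which it is eventually true is semi-algebraic and computable. If $m=0$, a time after which it is constant is computable.*

*Proof.* Write a defining polynomial, evaluated at $(t,e^{at},p)$, as $\sum_kQ_k(p)m_k(t)$. Here the $m_k$ are distinct functions of the form $t^je^{\mu t}$, ordered so that $m_{k+1}/m_k\to0$. These ratios tend to zero at computable rates. The eventual sign is that of the first nonzero $Q_k(p)$, or zero if there is none. ∎

## 3. The limit set

**Definition 3.1.** The *limit set* is
$$L=\{z\in\mathbb T^r:\operatorname{dist}(z,S_t)\to0\text{ as }t\to\infty\}.$$
Its codimension is $c=r-\dim L$, with $c=\infty$ when $L=\emptyset$.

**Lemma 3.1.**

1. *$L$ is compact, semi-algebraic and computable.*
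2. *A compact set disjoint from $L$ is disjoint from $S_t$ for all large $t$.*
3. *If $A$ is diagonalizable and $L\neq\emptyset$, one can compute $\varepsilon>0$ and $t_0$ such that $\operatorname{dist}(z,L)\le e^{-\varepsilon t}$ whenever $t\ge t_0$ and $z\in S_t$.*

*Proof.* (1) Apply Lemma 2.2 to the condition $\operatorname{dist}(z,S_t)<\eta$, with parameters $z,\eta$, and then quantify over $\eta>0$. The set is closed because distance functions are $1$-Lipschitz.

(2) By Lemma 2.2, each $z\notin L$ has a neighbourhood that eventually misses $S_t$. Take a finite subcover.

(3) Let $\delta(t)=\sup_{z\in S_t}\operatorname{dist}(z,L)$. By (2), it tends to $0$. It is a semi-algebraic function of $e^{at}$, so it satisfies a nontrivial relation $\sum_jP_j(e^{at})\delta(t)^j=0$. Each nonzero coefficient is asymptotic to a nonzero multiple of some $e^{\mu_jt}$.

Whenever $t$ is large and $\delta(t)>0$, the two largest terms of this relation are comparable. Thus $\delta(t)$ is within fixed constant factors of $e^{\mu t}$ for some $\mu$ in a fixed finite set. Only negative $\mu$ can occur for large $t$. Consequently $\delta(t)^m\le e^{-a_1t}$ holds eventually for some positive integer $m$. Lemma 2.2 lets us find such an $m$ and a threshold. ∎

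A subset of $[0,\infty)$ has *bounded gaps* if, for some $b$, it meets every subinterval of length $b$. By Kronecker's theorem and compactness, the times at which $e^{i\omega t}$ lies in a given nonempty open set have bounded gaps.

**Theorem 3.1.** *The set $\mathcal R$ has bounded gaps if and only if $c\le1$. This property is decidable for every system and all semi-algebraic $X,Y$, without SC.*

*Proof.* For $r=0$ this follows from Lemma 2.2. Suppose that $r\ge1$ and $c\le1$.

There is a semi-algebraic analytic embedding $\varphi:B\to L$ of an open box $B\subseteq\mathbb R^{r-1}$. Its image lies in the zero set of a nonzero Laurent polynomial $P$. The flow is transverse to this image somewhere. Otherwise the image would contain an arc $ze^{i\omega\sigma}$ of an orbit, and $P(ze^{i\omega\sigma})$ would vanish identically in $\sigma$. This is impossible, since distinct monomials of $P$ give distinct exponents. Shrink $B$ so that the flow is transverse throughout.

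By semi-algebraic choice, there is a semi-algebraic map $g(t,y,p)$ such that, for large $t$, the point $g_t(p)=g(t,e^{at},p)$ satisfies
$$g_t(p)\in S_t,\qquad |g_t(p)-\varphi(p)|\le\operatorname{dist}(\varphi(p),S_t)+1/t.$$
The right side tends to $0$ uniformly, because distance functions are $1$-Lipschitz and $L$ is compact.

The map $g$ is continuous outside the zero set of a nonzero polynomial $Q(t,y,p)$. As in Lemma 2.2,
$$Q(t,e^{at},p)=m_0(t)\bigl(Q_0(p)+o(1)\bigr)$$
uniformly for bounded $p$, where $Q_0\ne0$. Shrink $B$ until $|Q_0|$ is bounded away from zero on it, and centre $B$ at $0$. Then $g_t(p)$ is jointly continuous in $(t,p)$ for large $t$.

For small $\eta$, the map $\Psi(p,\sigma)=\varphi(p)e^{i\omega\sigma}$ is a homeomorphism from $(-2\eta,2\eta)^r$ onto an open set. Using the maximum norm, for $|p|\le\eta$ and large $t$ we can write
$$g_t(p)=\Psi\bigl(p+v(t,p),\,w(t,p)\bigr),\qquad |v|,|w|\le\eta/2,$$
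with $v,w$ continuous.

Let $t_1$ be large, with $e^{i\omega t_1}=\Psi(q,\sigma_1)$ and $|q|,|\sigma_1|<\eta/2$. The map
$$(p,\sigma)\longmapsto\bigl(q-v(t_1+\sigma,p),\ w(t_1+\sigma,p)-\sigma_1\bigr)$$
sends $[-\eta,\eta]^r$ into itself. By Brouwer's theorem it has a fixed point, and there $g_{t_1+\sigma}(p)=e^{i\omega(t_1+\sigma)}$. Hence $t_1+\sigma\in\mathcal R$. The admissible times $t_1$ have bounded gaps, so $\mathcal R$ does too.

Conversely, suppose that $c\ge2$ and fix $b>0$. The compact set $\{ze^{-i\omega\sigma}:z\in L,\ 0\le\sigma\le b\}$ has measure zero. Choose a closed ball in its complement. In time $b$ this ball sweeps out a compact set disjoint from $L$, hence from $S_t$ for large $t$. The orbit enters the ball at arbitrarily large times, so $\mathcal R$ has a gap of length $b$.

Finally, $c$ is computable by Lemma 3.1. ∎

## 4. Distance from the flow to an algebraic set

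This section does not use SC. All implied constants, and all thresholds hidden in the words "for large $t$", are computable from the fixed data.

### 4.1 Cosets

The following argument is taken from [4, 5].

**Lemma 4.1.** *Let $l,l'\in\mathbb Z^r$ be linearly independent, and let $\gamma,\gamma'\in\mathbb T$ be algebraic. There is a computable $C$ such that, for large $t$, the distance from $e^{i\omega t}$ to $\{z\in\mathbb T^r:z^l=\gamma,\ z^{l'}=\gamma'\}$ is at least $t^{-C}$.*

*Proof.* Let $\delta$ be this distance, and write $\gamma=e^{i\phi}$, $\gamma'=e^{i\phi'}$. There are integers $k,k'=O(t)$ with
$$(l\cdot\omega)t=\phi+2\pi k+O(\delta),\qquad (l'\cdot\omega)t=\phi'+2\pi k'+O(\delta).$$
Hence
$$\Lambda=(l'\cdot\omega)(\phi+2\pi k)-(l\cdot\omega)(\phi'+2\pi k')=O(\delta).$$
For large $t$, both $\phi+2\pi k$ and $\phi'+2\pi k'$ are nonzero. Since $(l\cdot\omega)/(l'\cdot\omega)$ is algebraic and irrational, the Gelfond–Schneider theorem gives $\Lambda\ne0$.

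Now $i\Lambda$ is a nonzero linear form in the fixed logarithms $i\phi,i\phi',i\pi$. Its coefficients are algebraic, of bounded degree and height $t^{O(1)}$. Baker's theorem [8, Theorem 3.1] gives the effective bound $|\Lambda|\ge t^{-O(1)}$. ∎

### 4.2 Small polynomials near the flow

In Lemma 4.2 and Theorem 4.1, $K\subset\mathbb R$ is a number field of degree $\nu\ge3$, and $w=(w_1,\dots,w_\nu)$ is a $\mathbb Z$-basis of its ring of integers $\mathcal O$.

For $\lambda=\sum l_jw_j\in\mathcal O$, put $\|\lambda\|=\max|l_j|$ and $y^\lambda=\prod y_j^{l_j}$. Then $\|\lambda\mu\|\ll\|\lambda\|\|\mu\|$. Since a nonzero field norm is at least $1$ in absolute value,
$$|\lambda|\gg\|\lambda\|^{1-\nu}\qquad(\lambda\ne0). \tag{3}$$
Set
$$\theta=e^{iwt},\qquad \ell=\log t,\qquad T=\lceil t^{2/\nu}\rceil,\qquad H=T\ell^5.$$
Note that $\theta^\lambda=e^{i\lambda t}$.

We use Philippon's zero estimate [9] in the following form. It applies because the derivation $\partial=\sum w_jy_j\,\partial/\partial y_j$ is tangent to no proper subtorus.

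**Zero estimate.** *Let $F\subset(\mathbb C^*)^\nu$ be a finite set containing the identity. Let $P\ne0$ have partial degrees at most $M$. Suppose that $\partial^kP$ vanishes at every product of $\nu$ elements of $F$, for $0\le k\le\nu T$. Then there is a proper subtorus $G'$ such that*
$$T\cdot\#(FG'/G')\cdot\operatorname{covol}\Gamma\ll M^{\operatorname{rank}\Gamma}. \tag{4}$$
*Here $\Gamma\subseteq\mathbb Z^\nu$ is the lattice of characters trivial on $G'$, and the constant depends only on $\nu$.*

We also need an interpolation inequality. Let $G$ be entire and $R\ge1$. Let $z_1,\dots,z_J$ lie in $|z|\le R$, with mutual distances at least $1$. If $|G^{(k)}(z_j)|\le\eta$ for all $j$ and all $k<T$, then
$$\max_{|z|\le2R}|G|\le2^{1-JT}\max_{|z|=7R}|G|+2J\eta(6R)^{JT}. \tag{5}$$
To prove it, put $\Pi(\zeta)=\prod_j(\zeta-z_j)^T$, take $|z|=2R$, and integrate
$$\frac{\Pi(z)G(\zeta)}{\Pi(\zeta)(\zeta-z)}$$
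over $|\zeta|=7R$. On that circle $|\Pi(z)/\Pi(\zeta)|\le2^{-JT}$. The residue at $z$ is $G(z)$. For the residue at $z_j$, replace $G$ by its Taylor polynomial of degree $T-1$ and integrate over $|\zeta-z_j|=1/2$. This bounds that residue by $2\eta(6R)^{JT}$. The maximum principle gives (5).

**Lemma 4.2.** *Let $t$ be large and $H\ell\le U\le t$. Let $\beta$ belong to the ball $B=\{y\in\mathbb C^\nu:|y-\theta|\le e^{-U}\}$. There is a polynomial $Q\in\mathcal O[y]$ of degree at most $H$, whose coefficients satisfy $\|\cdot\|\le e^H$, such that*
$$Q(\beta)\ne0,\qquad \sup_B|Q|\le e^{-2U}.$$

*Proof.* **Step 1: parameters and points.** Put
$$J=\Bigl\lfloor\frac U{T\ell^2}\Bigr\rfloor,\quad M=\bigl\lceil3(2\nu JT)^{1/\nu}\bigr\rceil,\quad N=\lceil t^{1/\nu}\ell^2\rceil,\quad \sigma=\frac{JT}{Mt\ell}.$$
For large $t$ we have $J\ge\ell^4/2$, $M\le t^{1/\nu}$, $MN\ll T\ell^2$ and $\sigma\le1$.

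The elements of $\mathcal O$ with coordinates in $[0,N]$ lie in a real interval of length $O(N)$. Some subinterval of length $\sigma$ therefore contains
$$\gg\sigma N^{\nu-1}\ge J\ell^3$$
of them. Subtracting one of these elements from the others gives a set $\Sigma\subset\mathcal O$ with
$$0\in\Sigma,\qquad \#\Sigma=\lceil J\ell\rceil,\qquad \|\alpha\|\le N,\quad|\alpha|\le\sigma\quad(\alpha\in\Sigma).$$
Choose $\Sigma_0\subset\Sigma$ with $J$ elements, and let $\Sigma_1\supseteq\Sigma$ be the set of sums of $\nu$ elements of $\Sigma$. Below, $\lambda$ runs over the $M^\nu$ elements with coordinates in $[0,M)$. Choose an integer $D\ll T\ell^2$ exceeding every $\|\alpha\lambda\|$ with $\alpha\in\Sigma_1$.

**Step 2: the auxiliary function.** We seek $c_\lambda\in\mathbb Z[y]$, of partial degrees less than $D$ and not all zero, such that
$$\sum_\lambda c_\lambda(y)\lambda^ky^{\alpha\lambda}=0\qquad(\alpha\in\Sigma_0,\ 0\le k<T) \tag{6}$$
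identically in $y$. These are at most $\nu(3D)^\nu JT$ linear equations over $\mathbb Z$, with coefficients of size $e^{O(T\ell)}$. The number $M^\nu D^\nu$ of unknowns is at least twice as large. Siegel's lemma gives a solution with coefficients of size $e^{O(T\ell)}$.

As in the work of Chudnovsky and Diaz, choose a multi-index $j$ of least total order such that the polynomials
$$b_\lambda=\frac1{j!}\frac{\partial^{|j|}c_\lambda}{\partial y^j}$$
do not all vanish at $\beta$. They have integer coefficients of size $e^{O(T\ell^2)}$. For $\alpha\in\Sigma_1$ and $0\le k\le\nu T$, put
$$q_{\alpha,k}(y)=\sum_\lambda b_\lambda(y)\lambda^ky^{\alpha\lambda},\qquad G(z)=\sum_\lambda b_\lambda(\beta)e^{i\lambda z}.$$
By Leibniz's rule and the minimality of $j$, (6) gives $q_{\alpha,k}(\beta)=0$ for $\alpha\in\Sigma_0$ and $k<T$. Replacing $\theta^{\alpha\lambda}$ by $\beta^{\alpha\lambda}$ shows that, for all $\alpha\in\Sigma_1$ and $k\le\nu T$,
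$$|G^{(k)}(\alpha t)-i^kq_{\alpha,k}(\beta)|\le e^{-U+O(T\ell^2)}\le e^{-U/2}. \tag{7}$$

**Step 3: smallness.** By (3), the nodes $\alpha t$ with $\alpha\in\Sigma_0$ have mutual distances $\gg tN^{1-\nu}$, hence at least $1$. Apply (5) with $R=1+\nu\sigma t$ and $\eta=e^{-U/2}$. The choice of $\sigma$ gives
$$\log\max_{|z|=7R}|G|\le O(T\ell^2+MR)=o(JT).$$
Also $JT\log(6R)\ll U/\ell$. Thus $|G|\le e^{-JT/2}$ on $|z|\le2R$. Since $|\alpha t|\le R-1$ on $\Sigma_1$, Cauchy's inequality and (7) yield
$$|q_{\alpha,k}(\beta)|\le e^{-JT/3}\qquad(\alpha\in\Sigma_1,\ k\le\nu T). \tag{8}$$

**Step 4: non-vanishing.** We first show that any two nonzero $\mu,\mu'\in\mathcal O$ satisfying
$$\|\mu\|,\|\mu'\|\le t^2,\qquad\beta^\mu=\beta^{\mu'}=1 \tag{9}$$
are linearly dependent over $\mathbb Q$. Indeed, $\mu t=2\pi m+O(t^2e^{-U})$ and $\mu't=2\pi m'+O(t^2e^{-U})$ for integers $m,m'=O(t^3)$. These integers are nonzero by (3). We obtain
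$$|m'\mu-m\mu'|\ll t^4e^{-U},\qquad\|m'\mu-m\mu'\|\ll t^5.$$
Since $U\ge t^{2/\nu}$, (3) forces $m'\mu=m\mu'$.

Put $\beta_\alpha=(\beta^{\alpha w_1},\dots,\beta^{\alpha w_\nu})$ and $P(y)=\sum_\lambda b_\lambda(\beta)y^\lambda\ne0$. Then
$$\beta_{\alpha+\alpha'}=\beta_\alpha\beta_{\alpha'},\qquad \partial^kP(\beta_\alpha)=q_{\alpha,k}(\beta).$$
Suppose that all the numbers in (8) vanish. Apply the zero estimate to $F=\{\beta_\alpha:\alpha\in\Sigma\}$, and identify $\Gamma$ with a subgroup of $\mathcal O$. By (4) its covolume is $O(t)$. By Minkowski's theorem it has a basis with $\|\gamma\|\ll t$.

If $\beta_\alpha$ and $\beta_{\alpha'}$ are congruent modulo $G'$, then $\beta^{(\alpha-\alpha')\gamma}=1$ for every basis element $\gamma$, and $\|(\alpha-\alpha')\gamma\|\le t^2$. We can therefore use the statement about (9).

- If $\operatorname{rank}\Gamma\ge2$, distinct $\alpha$ give distinct classes. Then (4) gives $JT\ell\ll M^\nu\ll JT$, which is false.
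- If $\operatorname{rank}\Gamma=1$, the $\alpha$ in one class lie on a line in $\mathbb Z^\nu$, so there are at most $2N+1$ of them. Then (4) gives $JT\ell\ll MN\ll T\ell^2$, contradicting $J\ge\ell^4/2$.

Hence some $q=q_{\alpha,k}$ in (8) is nonzero at $\beta$.

**Step 5: the polynomial.** The expression $\tilde q=(y_1\cdots y_\nu)^Dq$ is a polynomial. Its degree, and the logarithm of the size of its coefficients, are $O(T\ell^2)$. Its gradient on $B$ is at most $e^{O(T\ell^2)}$. By (8),
$$\sup_B|\tilde q|\le e^{-JT/4}\le e^{-U/(8\ell^2)}.$$
Take $Q=\tilde q^{\lceil16\ell^2\rceil}$. Its degree and logarithmic coefficient size are $O(T\ell^4)$, hence at most $H$. ∎

### 4.3 Algebraic sets of low dimension

We use Nesterenko's elimination theory [10, Propositions 4.7, 4.11 and 4.13]. Fix $x\in\mathbb P^m(\mathbb C)$. An unmixed homogeneous ideal $\mathfrak a$ over $\mathbb Q$ has a degree, a logarithmic height $h(\mathfrak a)\ge0$, and an absolute value $|\mathfrak a(x)|$, which vanishes if $x$ is a zero of $\mathfrak a$. Put $\tau(\mathfrak a)=\deg\mathfrak a+h(\mathfrak a)$.

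For a prime $\mathfrak p$, let $\rho(\mathfrak p)$ be the projective distance from $x$ to its zero set. Dimensions are projective. The following statements hold with constants depending only on $m$.

**(N1)** If $\mathfrak a$ has associated primes $\mathfrak p_i$ with exponents $k_i$, then
$$\sum k_i\tau(\mathfrak p_i)\ll\tau(\mathfrak a),\qquad\sum k_i\log|\mathfrak p_i(x)|\le\log|\mathfrak a(x)|+O(\tau(\mathfrak a)).$$

**(N2)** We have
$$\deg\mathfrak p\cdot\log\rho(\mathfrak p)\le\frac{\log|\mathfrak p(x)|}{1+\dim\mathfrak p}+O(\tau(\mathfrak p)).$$

**(N3)** Let $Q\notin\mathfrak p$ be a nonconstant integer form of degree and logarithmic height at most $2H$. Using maximum norms, put $\|Q\|_x=|Q(x)|/(|Q|\,|x|^{\deg Q})$. Let $\delta=\|Q\|_x$ if $\rho(\mathfrak p)<\|Q\|_x$, and let $\delta=|\mathfrak p(x)|$ otherwise.

If $\dim\mathfrak p\ge1$, there is an unmixed ideal $\mathfrak a$ of dimension $\dim\mathfrak p-1$, with the same zeros as $(\mathfrak p,Q)$, such that
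$$\tau(\mathfrak a)\ll H\tau(\mathfrak p),\qquad\log|\mathfrak a(x)|\le\log\delta+O(H\tau(\mathfrak p)).$$
If $\dim\mathfrak p=0$, then $0\le\log\delta+O(H\tau(\mathfrak p))$.

**Theorem 4.1.** *Let $w$ be an integral basis of a real number field of degree $\nu$. Let $V\subset\mathbb C^\nu$ be an algebraic set of dimension $d\ge0$ defined over $\overline{\mathbb Q}$. Let $\kappa$ be rational with $2(d+1)/\nu<\kappa<1$. One can compute $t_0$ such that*
$$\operatorname{dist}(e^{iwt},V)>\exp(-t^\kappa)\qquad(t\ge t_0).$$

*Proof.* Put $W=t^\kappa$. The hypothesis on $\kappa$ gives
$$W/(H^{d+1}\ell)\to\infty. \tag{10}$$
Suppose that $t$ is large and that some $\theta^*\in V$ satisfies $|\theta^*-\theta|\le e^{-W}$. Put $x=(1:\theta^*:w)\in\mathbb P^{2\nu}$.

Take the Zariski closure over $\mathbb Q$ of $V\times\{w\}$. Let $\mathfrak p_0$ be the ideal of a $\mathbb Q$-irreducible component containing $x$. It belongs to a fixed computable finite list, has dimension $d_0\le d$, and satisfies $|\mathfrak p_0(x)|=0$.

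We construct primes $\mathfrak p_j\supseteq\mathfrak p_0$ of dimension $d_0-j$, and computable constants $C_j$, such that
$$\tau(\mathfrak p_j)\le C_jH^j,\qquad\log|\mathfrak p_j(x)|\le-\frac{W\tau(\mathfrak p_j)}{C_jH^j}. \tag{11}$$
This holds for $j=0$. Assume it holds for some $j\le d_0$, and write $\rho=\rho(\mathfrak p_j)$.

By (N2), (10) and (11), we have $\log(1/\rho)\gg W/H^d$, where $\rho=0$ is allowed. A nearest zero of $\mathfrak p_j$ is therefore an affine point, and its coordinates differ from those of $x$ by $O(\rho)$. Its last $\nu$ coordinates form a conjugate of $w$, so for large $t$ they equal $w$. Write this zero as $(1:\beta:w)$.

Set $U=\frac12\min\{W,\log(1/\rho)\}$. By (10), $H\ell\le U\le t$. Both $\beta$ and $\theta^*$ are within $e^{-U}$ of $\theta$. Take the polynomial of Lemma 4.2, expand its coefficients in the basis $w$, replace the $w_i$ by the last $\nu$ variables, and homogenize. This gives an integer form $Q\notin\mathfrak p_j$ with
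$$\|Q\|_x\le e^{-2U}=\max\{\rho,e^{-W}\}.$$
If $\rho<\|Q\|_x$, it follows that $\|Q\|_x\le e^{-W}$. Thus, in either case of (N3), (11) gives
$$\log\delta\le-\frac{W\tau(\mathfrak p_j)}{C_jH^j}.$$
By (10), the right side dominates the error $O(H\tau(\mathfrak p_j))$.

If $j=d_0$, this contradicts (N3). If $j<d_0$, then (N3) gives an ideal $\mathfrak a$ with
$$\tau(\mathfrak a)\ll H^{j+1},\qquad-\log|\mathfrak a(x)|\gg W\tau(\mathfrak a)/H^{j+1}.$$
By (N1) and (10), one of its associated primes satisfies (11) with index $j+1$. The induction therefore reaches the contradiction at $j=d_0$. ∎

We return to the frequencies $\omega$ of the system.

**Corollary 4.1.** *If $1+\nu/2<c<\infty$, then for each rational $\varepsilon>0$ one can compute a time after which $\operatorname{dist}(e^{i\omega t},L)>e^{-\varepsilon t}$.*

*Proof.* Let $K$ be the field of frequency ratios. Choose a positive integer $m$ such that all $m\omega_j/\omega_1$ lie in $\mathcal O$. These numbers are linearly independent over $\mathbb Q$. They therefore define a surjective monomial map $\chi:\mathbb T^\nu\to\mathbb T^r$ with
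$$e^{i\omega t}=\chi(e^{iwt'}),\qquad t'=\omega_1t/m.$$
The Zariski closure $V$ of $\chi^{-1}(L)$ is computable and has dimension $d=\nu-c$. A linear right inverse of the differential of $\chi$ gives
$$\operatorname{dist}(e^{iwt'},V)\ll\operatorname{dist}(e^{i\omega t},L).$$
Since $2(d+1)<\nu$, Theorem 4.1 applies. ∎

## 5. Reachability analysis of linear systems

### 5.1 The decision procedure

**Definition 5.1.** The matrix $A$ is *non-resonant* if it is diagonalizable and its distinct eigenvalues $\lambda_1,\dots,\lambda_r$ in the upper half-plane satisfy two conditions. Their imaginary parts are linearly independent over $\mathbb Q$. Their real parts differ from each other, from $0$, and from every real eigenvalue.

For such a matrix we take $\omega_j=\operatorname{Im}\lambda_j$.

**Lemma 5.1.** *Let $A$ be non-resonant, $X$ finite, and $Y$ a Boolean combination of half-spaces. If $c\ge2$, then $L$ lies in a computable finite union of sets $\{z_j=\gamma,\ z_k=\gamma'\}$, with $j\ne k$ and $\gamma,\gamma'$ algebraic.*

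*Proof.* Put $b_j=\operatorname{Re}\lambda_j$. Membership in $S_t$ is determined by the signs of a finite set $\mathcal F$ of functions
$$\sum_je^{b_jt}\operatorname{Re}(\gamma_jz_j)+\sum_kd_ke^{\mu_kt},$$
where all the exponents $b_j,\mu_k$ are distinct. If the fastest-growing nonzero term is $e^{b_jt}\operatorname{Re}(\gamma_jz_j)$, call $\{\operatorname{Re}(\gamma_jz_j)=0\}$ the *wall* of the function, of index $j$. Otherwise its wall is empty.

Enlarge $\mathcal F$ to $\mathcal F'$ as follows. For each pair with the same nonempty wall, add a nontrivial linear combination in which the leading terms cancel. It suffices to show that every $z^\circ\in L$ lies on walls of $\mathcal F'$ of two different indices.

Suppose instead that all walls through $z^\circ$ have index $1$. There is a neighbourhood $B_1\times B'$ of $z^\circ$ on which, for all large $t$, each function of $\mathcal F'$ whose wall misses $z^\circ$ has a fixed sign. If this accounts for all of $\mathcal F$, then $S_t$ contains that neighbourhood for large $t$. This gives $c=0$, a contradiction.

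Otherwise the remaining functions in $\mathcal F$ are nonzero constant multiples of $v-g_k(t,z')$, where
$$v=e^{b_1t}\operatorname{Re}(\gamma z_1),\qquad z'=(z_2,\dots,z_r),\qquad g_k=o(e^{b_1t}).$$
The differences $g_k-g_l$ are multiples of members of $\mathcal F'$ and do not involve $z_1$. Their walls miss $z^\circ$. Hence the order of the $g_k$, including ties, is fixed for large $t$ and $z'\in B'$.

Within $B_1\times B'$, membership in $S_t$ thus depends only on the position of $v$ in this order. Some position gives membership, because $z^\circ\in L$. For every $z'\in B'$, that position is attained with $v=o(e^{b_1t})$. Since $\operatorname{Re}(\gamma z_1)$ has a simple zero at $z_1^\circ$, it is attained with $z_1\to z_1^\circ$. Therefore $\{z_1^\circ\}\times B'\subseteq L$, contradicting $c\ge2$. ∎

**Theorem 5.1.** *Suppose that the system and the semi-algebraic sets $X,Y$ satisfy one of the following conditions:*

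1. *$c\in\{0,1,\infty\}$, as is always the case when $r\le1$;*
2. *$A$ is diagonalizable and $c>1+\nu/2$;*
3. *$A$ is diagonalizable and $r=2$;*
4. *$A$ is non-resonant, $X$ is finite, and $Y$ is a Boolean combination of half-spaces;*
5. *$A$ is diagonalizable and all its eigenvalues have real part zero.*

*Then either $\mathcal R$ has bounded gaps, or one can compute a rational $b$ with $\mathcal R\subseteq[0,b]$. One can decide which alternative holds. This is unconditional in cases 1–4 and uses SC in case 5.*

*Under SC, reachability on every interval $I$ is decidable in all five cases. For bounded $I$, none of the five conditions is needed.*

*Proof.* Compute $c$. If $c\le1$, apply Theorem 3.1. If $c=\infty$, then $S_t$ is eventually empty by Lemma 3.1(2), and Lemma 2.2 gives $b$. This settles case 1. From now on assume $2\le c<\infty$.

In cases 2–4, Lemma 3.1(3) and (2) show that every sufficiently large $t\in\mathcal R$ satisfies
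$$\operatorname{dist}(e^{i\omega t},L)\le e^{-\varepsilon t}. \tag{12}$$
Both $\varepsilon$ and the threshold are computable. In case 2, Corollary 4.1 excludes (12) after a computable time. In case 3, $L$ is a finite set of algebraic points, so Lemma 4.1 does the same. In case 4, combine Lemmas 5.1 and 4.1.

In case 5, $S_t$ is independent of $t$ and $L$ is its closure. If $e^{i\omega t}\in L$, then $\mathbb Q(t,e^{i\omega t})$ has transcendence degree at most $1+\dim L\le r-1$. For $t\ne0$ this contradicts SC. Hence $\mathcal R\subseteq\{0\}$.

A set with bounded gaps meets every unbounded interval. The following algorithm therefore terminates with the correct answer. ∎

**Algorithm 1.**

*Input:* a system, sets $X,Y$ and an interval $I$, where $I$ is bounded or one of conditions 1–5 holds.

*Output:* whether $\mathcal R\cap I\ne\emptyset$.

1. If $I$ is bounded, return the answer given by Lemma 2.1.
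2. Compute $L$ and $c$ by Lemma 3.1.
3. If $c\le1$, return "reachable".
4. Compute $b$ as in the proof of Theorem 5.1.
5. Return the answer given by Lemma 2.1 for $I\cap[0,b]$.

**Example 1.** Take five harmonic oscillators with positions $x_j=\cos(2^{j/5}t)$, $0\le j\le4$, and one decaying state $x_5=e^{-t}$. Let $Y$ be given by
$$\sum_{j=1}^4(x_j-2^{-j}x_0)^2\le x_5.$$
Here $r=\nu=5$, and $L$ is the curve defined by $\operatorname{Re}z_j=2^{-j}\operatorname{Re}z_0$. Along an arc parametrized by $x=\operatorname{Re}z_0$, the derivatives of the five angles are $\pm(4^j-x^2)^{-1/2}$. These functions are linearly independent, since their singularities differ.

Thus no nontrivial character is constant on an arc of $L$, and Lemma 4.1 does not apply. However, $c=4>1+5/2$. Case 2 gives a computable time after which the system is safe, without using SC.

### 5.2 Some families covered by the procedure

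**Corollary 5.1.** *Under SC, reachability on every interval is decidable for homogeneous systems of dimension at most five and arbitrary semi-algebraic $X,Y$.*

*Proof.* If $r\le1$, use case 1. Otherwise there are two distinct pairs of non-real eigenvalues and at most one real eigenvalue. Then $A$ is diagonalizable and $r=2$. ∎

**Corollary 5.2.** *In the original system (1), let $u$ be constant and let $A\in\mathbb Q^{n\times n}$, $n\ge3$, have characteristic polynomial with Galois group $S_n$. Under SC, reachability from a finite set to a Boolean combination of half-spaces is decidable on every interval.*

*Proof.* The rational linear relations among the eigenvalues form an $S_n$-submodule of $\mathbb Q^n$. The submodule of vectors with coordinate sum zero is irreducible. It cannot consist of relations, because the eigenvalues are distinct. Hence every relation is a multiple of $(1,\dots,1)$.

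This excludes any dependence among the positive imaginary parts. It also excludes each equality of real parts forbidden by Definition 5.1. Absorbing $u$ adds only the new eigenvalue $0$. So the enlarged matrix is non-resonant, and case 4 applies. ∎

By Hilbert's irreducibility theorem, the Galois hypothesis holds for a set of integer matrices of density one. Dimensions $n\le2$ with constant input are covered by Corollary 5.1.

The next statement is a continuous-time counterpart of Karimov's robust safety theorem [6]. It permits unbounded $X$ and arbitrary Jordan blocks.

**Corollary 5.3.** *Fix a homogeneous system, a nonempty semi-algebraic set $X$, and nonzero polynomials $p_1,\dots,p_m$ with real algebraic coefficients. Put*
$$Y_\eta=\{y:\ p_j(y)>\eta(1+|y|^2)^{(\deg p_j)/2}\text{ for all }j\},$$
*where $|y|$ is the Euclidean norm. There is a computable algebraic number $\eta^*$ such that, under SC, Algorithm 1 decides reachability of $Y_\eta$ on every interval for every real algebraic $\eta\ne\eta^*$.*

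*Proof.* The functions $\psi_j(y)=p_j(y)(1+|y|^2)^{-(\deg p_j)/2}$ are bounded and have gradient $O((1+|y|)^{-1})$. Each angular derivative of $E(t,e^{at},z)x$ is a fixed matrix times that same vector. Hence $\psi_j(E(t,e^{at},z)x)$ is Lipschitz in $z$, uniformly in $t$ and $x$.

Let $L_\eta$ be the limit set for $Y_\eta$. The Lipschitz bound shows that $L_\eta$ contains a neighbourhood of $L_{\eta'}$ whenever $\eta<\eta'$. Put $\eta^*=\sup\{\eta:L_\eta\ne\emptyset\}$. This number is finite because the $\psi_j$ are bounded. It is algebraic and computable by Lemma 2.2. We have $c=0$ for $\eta<\eta^*$ and $c=\infty$ for $\eta>\eta^*$, so case 1 applies. ∎

## 6. Conclusion

Theorem 5.1 contains the bounded-time decidability result of [1] and, under the same hypothesis SC, removes the time bound for five families. The criterion for bounded gaps, the distance estimate of Theorem 4.1, and the time bounds in cases 1–4 are unconditional.

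Two obstacles remain. For diagonalizable systems, the general case $2\le c\le1+\nu/2$ is not covered. Extending Corollary 4.1 to all $c\ge2$ would settle it by the same algorithm. For systems with Jordan blocks and $r\ge2$, the sets $S_t$ may shrink only polynomially. By [4], a complete procedure there would compute the Diophantine approximation type of every real algebraic number.
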